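# A SUPERLINEAR LOWER BOUND FOR THE GURVICH–KARZANOV–KHACHIYAN ALGORITHM ON RANDOM CYCLIC GAMES

Claude

*Autonomous unpublished manuscript*

It is shown that the auxiliary algorithm of Gurvich, Karzanov and Khachiyan, run with threshold zero on the complete $n\times n$ bipartite digraph with independent payoffs uniform on $[-1,1]$, makes $(1/8+o(1))\,n\ln n$ iterations in expectation.

## 1. Introduction.

Gurvich, Karzanov and Khachiyan /1/ reduce a cyclic game to canonical form by repeated calls to an auxiliary algorithm. They report two observations of Lebedev. On a specially built network the number of iterations is exponential, but in experiments it was usually a small multiple of the number of positions. We ask how much of the second observation can be made a theorem. The linear law turns out to fail already for uniformly random payoffs on the complete bipartite graph, and we find the correct asymptotics.

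We recall the algorithm. A network consists of a digraph $G=(V,E)$ in which every vertex has an outgoing edge, a partition of $V$ into White and Black positions $A$ and $B$, and payoffs $c:E\to\mathbb R$. A potential $\varepsilon$ replaces $c(vu)$ by $c(vu)+\varepsilon(v)-\varepsilon(u)$. Let $\operatorname{ext}(v)$ be the largest current payoff on the edges leaving $v$ if $v\in A$, and the smallest if $v\in B$. Given a threshold $p$, a vertex is *insufficient*, *critical* or *redundant* according as $\operatorname{ext}(v)$ is below, equal to or above $p$. An edge is critical if its current payoff is $p$.

An iteration forms the set $L$ of vertices from which Black can force the play along critical edges to an insufficient vertex without visiting a redundant one. It then raises the potential on $L$ by the largest amount that preserves *monotonicity*: no difference $\operatorname{ext}(v)-p$ may change sign or grow in absolute value. The algorithm stops when there are no insufficient vertices, or no redundant vertices, or the shift is unbounded. Let $I$ be the number of finite shifts.

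The threshold $p=0$ is used to determine the signs of the prices of the game. In /1/ the threshold is $(M+m)/2$, where $M$ and $m$ are the largest and smallest initial values of $\operatorname{ext}$.

**Theorem 1.** *Let $|A|=|B|=n$, let $G$ have all $2n^2$ edges between $A$ and $B$, and let the payoffs be independent and uniform on $[-1,1]$.*

*1. For $p=0$,*
$$\mathbf E I=(1/8+o(1))\,n\ln n .$$

*2. For $p=(M+m)/2$, we have $\mathbf E I\ge(1/32-o(1))\,n\ln n$.*

In terms of the number of positions, part 1 gives $\frac1{16}|V|\ln|V|$. The factor $\frac1{16}\ln|V|$ stays below $1$ up to eight million positions, so it would be hard to detect in experiments with hundreds of positions.

If the graph and the distributions may be chosen freely, the loss is greater.

**Theorem 2.** *1. On any graph, if the payoffs are independent, lie in $[-1,1]$ and have densities at most $\varphi$, then for every fixed $p\in[-1,1]$,*
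$$\mathbf E I\le |V|+2\varphi|V||E|.$$

*2. For large $\ell$ and $\log_2\ell\le\varphi\le2^\ell$, there is such a random network with $O(\ell)$ vertices and out-degrees at most two on which, for $p=0$, almost surely $I\ge\varphi\ell^2/400$.*

The earlier bounds on $I$ that we know of concern the worst case. Besides Lebedev's example, these are the pseudo-polynomial bound of Pisaruk /2/ and the bounds $O(|V|\,\|c\|_\infty)$ and $O(2^{|V|/2})$ of Ohlmann /3/ for integer games without zero cycles. Polynomial bounds for random or randomly perturbed games have been proved for other algorithms /4–6/. Cyclic games are now known to be solvable in strongly polynomial time, with large exponents (see /7/ and the work of OpenAI cited there). Our lower bounds concern the algorithm of /1/ only.

Three points should be made before the proofs.

1. The explicit formula for the shift in /1/ occasionally gives less than the largest admissible value. By Lemma 1 below, this only subdivides iterations. All our lower bounds therefore hold for that formula too.

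2. Several ingredients are borrowed. Comparing one payoff with a quantity that does not depend on it is the method of /5/. It was also used in /8/ to obtain a bound like Theorem 2 for minimum-cost flows. Equation (3) below is a truncated form of the Mézard–Parisi equation for random matchings; Wästlund /9/ interpreted a different truncation as a game. The folding construction in Section 5 is of the kind used in /10/.

3. The main step is an exact description of the state of the algorithm at a fixed time, after passing to exponential weights. The order of the potentials is governed by a simple random walk, and, given the potentials, the critical edges form a uniform random forest.

## 2. An auxiliary system of equations.

Call the total shift made so far the *time* $t$, and regard each shift as being made continuously. By monotonicity, a vertex that is now insufficient has always been in $L$, and a vertex that is now redundant has never been in $L$. The accumulated potential therefore satisfies

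$$0\le\varepsilon(v)\le t,\qquad \varepsilon(v)=t\ \text{ if } \operatorname{ext}(v)<p,\qquad \varepsilon(v)=0\ \text{ if }\operatorname{ext}(v)>p. \tag{1}$$

We extend it past the end of the run. If there are no insufficient vertices, keep it constant. If there are no redundant vertices, raise all its coordinates at unit speed. Otherwise continue the unbounded shift. This gives a piecewise linear solution $\varepsilon_t$ of (1) for all $t\ge0$, with slopes $0$ and $1$.

**Lemma 1.** *If no cycle has mean payoff $p$, the solution of (1) is unique.*

**Proof.** Let $\varepsilon,\varepsilon'$ be solutions, and suppose that $\varepsilon-\varepsilon'$ has a positive maximum, attained at $v$. Then $\varepsilon(v)>0$ and $\varepsilon'(v)<t$, so $\operatorname{ext}(v)\le p\le\operatorname{ext}'(v)$. Every edge leaving $v$ has at least as large a payoff under $\varepsilon$ as under $\varepsilon'$.

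Choose an edge $vu$ that is extremal for $\varepsilon'$ if $v\in A$, and for $\varepsilon$ if $v\in B$. Its payoff equals $p$ under both potentials, so the maximum is also attained at $u$. Continuing in this way, we obtain a cycle of mean $p$. ∎

A *pivot* is a pair $(e,t)$ such that the edge $e=vu$ is critical at time $t$, while just before $t$ the vertex $v$ is critical and $e$ is not. A pivot ends an iteration, because continuing the shift would change $\operatorname{ext}(v)$. Conversely, an iteration can end only at a pivot or when a new vertex becomes critical. No pivots occur after the end of the run. Let $P$ be the number of pivots.

Suppose that $e=vu$ is not the only edge leaving $v$, since otherwise it has no pivots. Let $\varepsilon^e_t$ be the solution of (1) for $G-e$, and put
$$y_e(t)=p+\varepsilon^e_t(u)-\varepsilon^e_t(v).$$
Call $t$ *active* for $e$ if, near $t$, the vertex $v$ is critical in $G-e$ and $y_e$ has slope $-1$ (for $v\in A$) or $+1$ (for $v\in B$).

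**Lemma 2.** *Let the payoffs be independent, with densities $\varphi_e$ on $[-W,W]$, and let $p\in[-W,W]$ be fixed. Then almost surely $P\le I\le P+|V|$, and*

$$\mathbf E P=\sum_e\int_0^{2|V|W}\mathbf E\big[\varphi_e(y_e(t));\ t\text{ is active for }e\big]\,dt. \tag{2}$$

**Proof.** Just before a pivot $(e,t)$, one end of $e$ is in $L$ and the other is not. Following critical edges from these ends, we reach an insufficient and a redundant vertex along disjoint simple paths. Their potentials differ by the current time. Hence $t$ is a signed sum of fewer than $|V|$ terms $c(e')-p$, and $t\le2|V|W$.

The edge $e$ occurs in this sum, but not in the sum for another pivot at the same time. So pivots almost surely occur at distinct times, which proves the inequalities.

Adding or deleting a White edge of current payoff less than $p$, or a Black edge of current payoff greater than $p$, does not affect (1). Under $\varepsilon^e_t$ the payoff of $e$ is $p+c(e)-y_e(t)$. By Lemma 1, the pivots of $e$ are therefore almost surely the active times at which $y_e(t)=c(e)$. The function $y_e$ and the active times are independent of $c(e)$. Integrating over $c(e)$ on each linear piece of $y_e$ gives (2). ∎

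The same proof counts the pivots of $e$ that satisfy any further condition on $t$ and on the other payoffs.

We now specialize to Theorem 1 with $p=0$. Multiply the payoffs by $n/2$ and write
$$c(ab)=n/2-\xi_{ab},\qquad c(ba)=\xi_{ba}-n/2\qquad(a\in A,\ b\in B).$$
The weights $\xi$ are independent and uniform on $[0,n]$. Put
$$t=n/2+\tau,\qquad f_a=\varepsilon(a)-\tau/2,\qquad f_b=t-\varepsilon(b)-\tau/2.$$
The current payoffs of $ab$ and $ba$ are $f_a+f_b-\xi_{ab}$ and $\xi_{ba}-f_a-f_b$. If every vertex has an outgoing edge with $\xi<n/2$, then (1) is equivalent to

$$f_v=\max\Big\{-\frac\tau2,\ \min_w(\xi_{vw}-f_w)\Big\},\qquad v\in V. \tag{3}$$

The constant $n/2$ does not appear in (3). Replacing it by a sufficiently large one, we see that (3) almost surely has exactly one solution for any independent weights with densities.

Call $v$ a *root* if $f_v=-\tau/2$. For fixed $\tau$, almost surely every other vertex has a unique minimizing edge in (3), and these edges form a forest directed towards the roots. As $\tau$ increases, $f_v$ has slope $-1/2$ if $v$ is on the same side as its root, and $+1/2$ otherwise.

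Let $H$ be the undirected graph of pairs $ab$ with $f_a+f_b>0$. Let $N(\tau)$ be the number of its edges $ab$ for which the root of $a$ is in $B$ and the root of $b$ is in $A$. These are exactly the edges on which $f_a+f_b$ increases. We will see that pivots occur at an expected rate close to $2\mathbf EN/n$.

## 3. The state of the algorithm at a fixed time.

In this section the weights $\xi$ are independent and *exponential* with mean $n$. Put
$$K=\ln^4n,\qquad \Delta=\sqrt n\ln n,$$
and fix $0<\delta<1/6$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. All estimates are uniform in $\tau\in(0,K]$, within the ranges stated.

Let $d_v$ be the degree of $v$ in $H$, and let $x_v=n^{-1}\sum_w(f_v+f_w)^+$, summed over the opposite side. For a given root set $R$ and a given forest, the values $f_v$, $v\notin R$, have density

$$\prod_{v\notin R}\frac{e^{-x_v}}n\prod_{v\in R}(1-e^{-x_v}), \tag{4}$$

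provided that the forest lies in $H$. Indeed, at a non-root we need $\xi_{vw}=f_v+f_w$ on the forest edge and $\xi_{vw}>f_v+f_w$ on the other edges. At a root we need $\xi_{vw}\le f_v+f_w$ for some $w$. The change of variables from the forest weights to $f$ is triangular with determinant $1$.

Expression (4) does not depend on the forest. Hence, **given $f$, the forest is uniform among the spanning forests of $H$ rooted at $R$.**

Let $Q$ be the measure on vectors $f$ whose density is (4) multiplied by $\prod_{v\notin R}d_v$. The probability of any event concerning $f$ and the forest is obtained as follows. Let each non-root choose a neighbour in $H$ independently and uniformly. Take the probability that these choices form a forest for which the event holds, and integrate it against $Q$. In particular, the law of $f$ is at most $Q$.

Let $k$ and $k'$ be the numbers of vertices with $f_v>\tau/2$ in $B$ and in $A$, respectively. Call these vertices *universal*, since they are adjacent in $H$ to the whole opposite side. Let $r$ and $r'$ be the numbers of roots in $A$ and in $B$. Roots are adjacent only to universal vertices.

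**Lemma 3.** *The total mass of $Q$ is $O(n^2)$. Outside a set of negligible $Q$-measure, the following hold.*

*a) All sums $f_a+f_b$ are less than $K$.*

*b) If $\tau\ge\delta\ln n$, the vertex with the $l$-th largest value of $f$ on either side has degree $n-l+o(n)$.*

*c) If $\delta\ln n\le\tau\le(1/2-\delta)\ln n$, each of $k,k',r,r'$ is $(1+o(1))\,ne^{-\tau/2}$.*

*d) If $\tau\ge(1/2+\delta)\ln n$, then $\min(kr,k'r')=O(n^{3/2-\delta})$.*

**Proof.** 1. We first rewrite $Q$. Place each $a\in A$ at the point $f_a$ of the real line and each $b\in B$ at $-f_b$. Let $i(z)$ count the $A$-points to the right of $z$, and $j(z)$ the $B$-points to the left of $z$. Then
$$\sum_vx_v=\frac2n\int i(z)j(z)\,dz .$$

As $z$ crosses the window $(-\tau/2,\tau/2)$, the pair $(i,j)$ moves from $(n-r,k)$ to $(k',n-r')$. An $A$-point decreases $i$ and has degree $j$. A $B$-point increases $j$ and has degree $i$. We compare this path with the Markov chain in which each of the steps $i\to i-1$ and $j\to j+1$ has rate $ij/n$.

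Let $y_1,\dots,y_k$ be the distances from the universal $B$-points to the window, and put $Y=\sum y_l/n$. Every root in $A$ has $x_v=Y$. Define
$$\pi_k(y,r)=e^{-\sum y_l}\binom nr(1-e^{-Y})^re^{-(n-r)Y}.$$
This is a probability density: the $y_l$ are independent standard exponentials, and then $r$ is binomial. Define $y'$ and $\pi_{k'}(y',r')$ in the same way at the other end of the window.

For $k\ge1$, forgetting the names of the vertices turns the density of $Q$ into

$$\frac{n-r'}k\cdot\pi_k(y,r)\cdot(\text{density of the chain's path from }(n-r,k))\cdot\pi_{k'}(y',r'). \tag{5}$$

To check this, write $1-e^{-x_v}=e^{-x_v}(e^{x_v}-1)$ at the roots, and split $\int ij$ into the window and the two half-lines. The left half-line and the roots in $A$ contribute $e^{-2nY}(e^Y-1)^r$, and similarly on the right. The number of ways to name the points is
$$\frac{n!}{r!\,k'!}\cdot\frac{n!}{r'!\,k!}.$$
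Replacing the factors $d_v/n$ in the window by $ij/n$ must be compensated by dividing by $(n-r)!/k'!$ and by $(n-r'-1)!/(k-1)!$. The resulting coefficient is $\binom nr\binom n{r'}(n-r')/k$, as required.

If $k=0$, then $r=0$. The first point in the window is then a $B$-point, and its position has density $1$. After it the chain starts from $(n,1)$, and the first factor in (5) becomes $n-r'$. The only other possibility for $k=0$ is an empty window. Then $k'=r'=n$, and the mass is $\int\pi_n(y',n)\,dy'$, which is exponentially small.

Summing over $k$ shows that $Q$ has mass $O(n^2)$. It also shows that an event of negligible probability for $\pi_k$, $\pi_{k'}$ or the chain has negligible $Q$-measure. We may stop the chain when $j$ exceeds $n$.

2. Put $g(z)=z+e^{-z}\ge1$. Outside a negligible set we have the following four properties.

(i) All $y_l$ and $y'_l$ are at most $\ln^2n$. The numbers $r$ and $r'$ are within $\Delta$ of $n(1-e^{-k/n})$ and $n(1-e^{-k'/n})$. These are Chernoff bounds.

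(ii) Throughout the window, $|i+j-ng(k/n)|\le2\Delta$. Indeed, $i+j$ performs a simple symmetric random walk of at most $2n$ steps.

(iii) Between any two points $z<z'$ of the window at which $\min(i,j)\ge n^{2/3}$, the increase of $\ln(j/i)$ is $g(k/n)(z'-z)+o(1)$.

To see this, add $1/i$ at each $A$-step and $1/j$ at each $B$-step made while $\min(i,j)\ge n^{2/3}$. This sum approximates the increase of $\ln(j/i)$ to within $o(1)$. Subtracting $\int(i+j)/n$ over the same period leaves a martingale with jumps at most $n^{-2/3}$ and predictable variation $O(Kn^{-2/3})$. By the Bernstein–Freedman inequality, it exceeds $n^{-1/4}$ in absolute value with negligible probability. Now use (ii).

(iv) The part of the window where $i,j\ge1$ has length $O(\ln^3n)$. By (ii), one of $i,j$ is always at least $n/3$. The time spent with $j=l$ and $i\ge n/3$ exceeds $3\ln^2n/l$ with probability at most $e^{-\ln^2n}$. The same holds with $i$ and $j$ interchanged. Sum over $l$.

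3. The largest sum $f_a+f_b$ is the distance from the leftmost $B$-point to the rightmost $A$-point. Hence (i) and (iv) give a).

By (i) and (ii), $|g(k/n)-g(k'/n)|\le3\Delta/n$. Since $g'(z)\ge z/2$ on $[0,1]$,

$$|k^2-k'^2|\le12n\Delta. \tag{6}$$

*Case 1:* $\min(k,k')\ge n^{2/3}$. Property (iii) applies to the whole window and gives

$$\ln\frac{(n-r)(n-r')}{kk'}=\tau g(k/n)+o(1). \tag{7}$$

In particular, $kk'\le2n^2e^{-\tau}$. Together with (i), this proves d).

If $\tau\ge\delta\ln n$, then (6) gives $k,k'=O(n^{1-\delta/2})$. Thus $g(k/n)=1+O(n^{-\delta})$, and (7) yields $kk'\sim n^2e^{-\tau}$. In the range of c), the right-hand side is at least $n^{3/2+\delta}$. So (6) gives $k\sim k'$, and (i) gives $r\sim k$ and $r'\sim k'$.

*Case 2:* $\min(k,k')<n^{2/3}$. Here d) follows from (i). By (6), both $k$ and $k'$ are less than $s=\lceil n^{3/4}\ln n\rceil$. The path therefore passes from a state with $j=s$ and $i\sim n$ to a state with $i=s$ and $j\sim n$. By (iii), $\tau\ge(1/2-o(1))\ln n$. So this case does not occur in the range of c).

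In both cases, $\tau\ge\delta\ln n$ implies that $k,k',r,r'=o(n)$ and that $i+j=n+o(n)$ throughout the window. This proves b). ∎

By b), for $\tau\ge\delta\ln n$ the graph $H$ has $(1/2+o(1))n^2$ edges, except with negligible probability.

**Lemma 4.** *If $\delta\ln n\le\tau\le(1/2-\delta)\ln n$, then $\mathbf EN=(1/8+o(1))n^2$.*

**Proof.** Fix $f$ satisfying Lemma 3, and consider simple random walk on $H$, stopped at the roots. Let $h(v)$ be the probability that the walk from $v$ stops in $A$.

1. We show that $h$ is close to $1/2$ on almost all vertices. The function $h$ minimizes $\sum_{ab\in H}(h(a)-h(b))^2$ subject to its values at the roots. Comparison with the indicator of the roots in $A$ shows that this sum is at most $kr=o(n^2)$.

Fix $\eta>0$. Each of the $\eta n$ highest vertices of $B$ is adjacent to all but $(\eta+o(1))n$ vertices of $A$, and one of them contributes only $o(n)$ to the sum. Since $\eta$ is arbitrary, the variance of $h$ over $A$ tends to zero. The same is true over $B$. The means $h_A$ and $h_B$ differ by $o(1)$, because $H$ has about $n^2/2$ edges.

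At the universal vertices of $B$ we have $h=h_A$, and at those of $A$ we have $h=h_B$. Summing the harmonic equations over the non-roots gives
$$kr(1-h_A)=k'r'h_B .$$
By Lemma 3c), both means tend to $1/2$. Therefore

$$\sum_{ab\in H}(1-h(a))\,h(b)=(1/8+o(1))n^2. \tag{8}$$

2. By Wilson's theorem /11/, the uniform forest can be generated by taking the vertices in any order and adding, for each, the loop erasure of a walk from it to the part already built. Initially this part is the set of roots. Start with $a$ and $b$. If two independent walks from them to the roots share no non-root vertex, their endpoints are the roots of $a$ and $b$. It remains to show that such meetings change (8) by $o(n^2)$.

From any non-root, the walk reaches a root in two steps, by way of a universal vertex, with probability at least
$$q=\min(kr,k'r')/n^2\ge\tfrac12n^{-1/2+\delta}.$$
Its expected duration is thus at most $2/q$. Let $\Gamma(v,w)$ be the expected number of visits to a non-root $w$, starting from $v$. By reversibility,
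$$\sum_vd_v\Gamma(v,w)=d_w\sum_v\Gamma(w,v)\le2n/q,$$
where the sums are over non-roots. Hence
$$\sum_{a,b}d_ad_b\,\mathbf P(\text{the walks from $a$ and $b$ meet})\le2n(2n/q)^2=o(n^4).$$

For fixed $\eta>0$, the pairs with both degrees at least $\eta n$ therefore contribute an error of $o(n^2)$. At most $2\eta n^2$ edges of $H$ have an end of smaller degree. Let $\eta\to0$. ∎

**Lemma 5.** *If $(1/2+\delta)\ln n\le\tau\le K$, then $\mathbf EN=O(n^{2-\delta}\ln n)$.*

**Proof.** 1. We first show that the forest has depth at most $\Delta$, except with negligible probability. Since $Q$ has polynomial mass, it is enough to fix $f$ satisfying Lemma 3b) and to consider independent choices of neighbours.

Call a vertex *high* if it is among the $\lceil n/3\rceil$ highest on its side. High vertices on opposite sides are adjacent. Every neighbourhood is an initial segment in decreasing order of $f$, so each choice is high with probability at least $1/3$.

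Reveal the path from a given vertex until it reaches a root or repeats a vertex. The probability that it survives $\Delta/2$ steps but visits fewer than $\Delta/20$ high vertices of $B$ is negligible. Once it has visited that many, each further pair of steps starting in $B$ ends the exploration with probability at least $\Delta/(60n)$. So it survives $\Delta$ steps with probability $e^{-\Omega(\ln^2n)}$. Sum over the starting vertex.

2. Fix $f$ satisfying Lemma 3d). If one side has no roots, then $N=0$. Otherwise contract the roots in $A$ to a vertex $\alpha$ and the roots in $B$ to a vertex $\beta$, keeping parallel edges. Our forests become the spanning forests with two components that separate $\alpha$ from $\beta$. Let $F$ be their number, and let $T$ be the number of spanning trees.

Deleting the first edge of the path from $\alpha$ to $\beta$ in a tree shows that $T\le krF$. Similarly, $T\le k'r'F$.

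A forest of depth at most $\Delta$, together with an edge counted by $N$, gives a tree whose path from $\alpha$ to $\beta$ has at most $2\Delta+1$ edges. Each such tree arises at most $2\Delta+1$ times. Consequently,
$$\mathbf E[N;\ \text{depth}\le\Delta\mid f]\le(2\Delta+1)\min(kr,k'r')=O(n^{2-\delta}\ln n).$$
Since $N\le n^2$ always, the lemma follows. ∎

## 4. Proof of Theorem 1.

We first return to uniform weights. Let $\mathcal G_\tau$ be the event that the solution of (3) has all sums $f_a+f_b$ less than $K$. A vector with this property solves (3) for $\xi$ if and only if it solves (3) for $\min(\xi,K)$. So $\mathcal G_\tau$ is determined by the truncated weights, and on this event so are $H$ and $N$.

Compare the truncation of an exponential weight with that of a weight uniform on $[0,n-\mu]$, where $0\le\mu\le1$. On $[0,K)$, which has probability $O(K/n)$, the ratio of the densities is $1+O(K/n)$. The masses at $K$ differ by $O(K^2/n^2)$. The $\chi^2$-divergence is therefore $O(K^3/n^3)$ for one edge and $O(K^3/n)$ for all edges together. By the Cauchy–Schwarz inequality, every function $Z$ of the truncated weights satisfies
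$$|\mathbf E_{\rm unif}Z-\mathbf E_{\exp}Z|\le O(K^{3/2}n^{-1/2})\,(\mathbf E_{\exp}Z^2)^{1/2}.$$

It follows that, for uniform weights too, $\mathcal G_\tau$ fails with negligible probability and Lemmas 4 and 5 hold. The estimate for the number of edges of $H$ holds with probability $1-o(1)$. The event $\mathcal G_\tau$ also fails with negligible probability in $G-e$, since deleting $e$ has the same effect on this event as conditioning on $\xi_e\ge K$.

**Part 1.** Write (2) as $\mathbf EP=\int\lambda(\tau)\,d\tau$, over an interval of length $2n^2$. There are $2n^2$ edges, each with density at most $1/n$, so $\lambda\le2n$. We may discard the exponentially unlikely event that (1) and (3) are not equivalent in $G-e$.

For $e=vw$, let $s_e=f_v+f_w$, computed in $G-e$. The contribution of $e$ to $\lambda$ is then
$$n^{-1}\,\mathbf P(0<s_e<n,\ s_e'=1).$$

*The range $\tau<0$.* If $s_e'=1$, then $v$ is not a root, so all its other weights exceed $|\tau|$. Up to a negligible term, $\lambda(\tau)\le2n(1-|\tau|/n)^{n-1}$. This range contributes $O(n)$.

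*The range $\tau>K$.* If both sides have roots at time $K$, then both have universal vertices, and $\mathcal G_K$ fails. If only one side has roots, the later solutions are obtained by lowering $f$ on that side and raising it equally on the other. Then $s_e'=0$. This range contributes a negligible amount.

*The range $0<\tau\le K$.* The event "$\mathcal G_\tau$ holds and $f_v+f_w$ is positive and increasing" occurs in $G$ exactly when it occurs in $G-e$ and $\xi_e>s_e$, up to a null set. The last condition has conditional probability $1-O(K/n)$. Every edge of $H$ corresponds to two edges of $G$. Hence, up to a negligible term,

$$\lambda(\tau)=\Big(1+O\Big(\frac Kn\Big)\Big)\frac2n\,\mathbf EN(\tau). \tag{9}$$

By Lemma 4, $\lambda=(1/4+o(1))n$ on $[\delta\ln n,(1/2-\delta)\ln n]$. By Lemma 5, the interval $[(1/2+\delta)\ln n,K]$ contributes $o(n)$. The remaining intervals have total length $3\delta\ln n$ and contribute at most $6\delta n\ln n$. Letting $\delta\to0$, we obtain $\mathbf EP=(1/8+o(1))n\ln n$. Finally, $P\le I\le P+2n$.

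**Part 2.** Condition on the White edge $e_1$ and the Black edge $e_2$ of least weight, and on their weights $\mu_1,\mu_2$. With probability $1-o(1)$, both weights are at most $1$ and the two edges do not form a cycle. Assume this. The other weights remain independent and uniform.

Whenever every vertex has an outgoing weight below $K+1$, we have $M=n/2-\mu_1$ and $m=\mu_2-n/2$. The threshold is then $(\mu_2-\mu_1)/2$. Subtract $\mu_1$ from all White weights and $\mu_2$ from all Black weights, and put
$$t=n/2-(\mu_1+\mu_2)/2+\tau.$$
For this threshold, (1) again becomes (3). The new weights are zero on $e_1$ and $e_2$, and are uniform on $[0,n-\mu_1]$ or $[0,n-\mu_2]$ elsewhere.

Count only the pivots of edges $e\ne e_1,e_2$ at times $\tau$ for which $\mathcal G_\tau$ holds in $G-e$. This event guarantees the formulas for $M$ and $m$, so these are pivots of the actual run. The proofs of Lemma 2 and of (9) show that they occur at distinct times, at an expected rate of at least
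$$\frac2n\big(\mathbf E[N;\mathcal G_\tau]-1\big).$$

Now replace the two zero weights by fresh uniform weights. The resulting array is independent of the locations $e_1,e_2$, which are themselves independent and uniform. If its solution has $f_v+f_w<0$ on both these edges, then restoring the zeros changes neither the solution nor the forest.

In the range of Lemma 4, the graph $H$ contains a fraction $1/2+o(1)$ of all pairs, with probability $1-o(1)$. Given such an array, the condition on $e_1,e_2$ has probability $1/4+o(1)$. Averaged over the locations, the rate is therefore at least $(1/16-o(1))n$. Integrating over $\tau$ and letting $\delta\to0$ completes the proof. ∎

## 5. Proof of Theorem 2.

Part 1 follows from Lemma 2 with $W=1$.

For part 2, put $\eta=1/\varphi$. Give every edge a nominal payoff in $[-1/2,1/2]$, and let its actual payoff be uniform on the interval of length $\eta$ centred there. For $p=0$, a White vertex is critical when
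$$\varepsilon(v)=\min_u\big(\varepsilon(u)-c(vu)\big),$$
and a Black vertex is critical when the same holds with the maximum. Thus a vertex with two edges of nominal payoff zero computes a minimum or a maximum, with error at most $\eta/2$. A chain of $\lceil2|a|\rceil$ vertices of out-degree one adds a constant $a$, with error at most $(|a|+1)\eta$. By Lemma 1, these computations give the true potentials as long as all values lie in $[0,t]$.

Take two vertices whose only edges are loops, of nominal payoffs $-1/2$ and $1/2$. Their potentials are $t$ and $0$. Attach chains of $10\ell$ vertices that compute, nominally,
$$X_0=t-5\ell,\qquad Y_0=5\ell .$$
Put
$$q=\lfloor\log_2(\ell\varphi/200)\rfloor,\qquad\rho_0=\ell/2,\qquad\rho_{i+1}=(1-\eta)\rho_i/2-2\eta .$$
Since $q\le2\varphi$, we have $(1-\eta)^q\ge1/16$. Hence
$$\rho_q\ge\ell\,2^{-q}/32-4\eta>2\eta .$$

For $i<q$, add vertices that compute, nominally,
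$$X_{i+1}=\max(X_i,Y_i)-\rho_i/2,\qquad Y_{i+1}=\min(X_i,Y_i).$$
Finally, add $\ell$ White vertices, each of which computes $\min(X_q,Y_q)$. Since $\sum\rho_i\le\ell$ and $q\le2\ell$, there are $O(\ell)$ vertices in all.

Let $t$ run through $[9\ell,11\ell]$. For large $\ell$, the values on the first two chains lie in $(0,t)$, and $X_0,Y_0\in[3\ell,7\ell]$. The later operations enlarge this range by less than $\ell$ on either side. So all the computed values lie in $(0,t)$.

Let $D_i$ be the actual difference $X_i-Y_i$. Then $D_0$ crosses $[-\rho_0,\rho_0]$, and
$$\big|D_{i+1}-(|D_i|-\rho_i/2)\big|\le(\rho_i/2+2)\eta .$$
Each crossing of $[-\rho_i,\rho_i]$ by $D_i$ therefore produces two crossings of $[-\rho_{i+1},\rho_{i+1}]$ by $D_{i+1}$. So $D_q$ crosses $[-2\eta,2\eta]$ at least $2^q$ times.

Every such crossing changes the critical edge at each of the last $\ell$ vertices, and so causes a pivot there. By Lemma 2, almost surely $I\ge\ell\,2^q\ge\varphi\ell^2/400$. ∎

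The full reduction to canonical form begins with a call of the auxiliary algorithm, so part 2 of Theorem 1 also bounds its expected total number of iterations from below. Our upper bounds do not cover the later calls, whose input payoffs are no longer independent. We have not determined the asymptotics for the threshold $(M+m)/2$, or whether part 1 of Theorem 2 is sharp for dense graphs.
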